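\documentclass[aps,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\oU}{\mathrm U}
\newcommand{\oO}{\mathrm O}
\newcommand{\sT}{\mathrm T}
\newcommand{\sZ}{\mathrm Z}
\newcommand{\sP}{\mathrm P}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle#1|}

\begin{document}
\title{Hypothesis testing of hidden symmetry in quantum dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the symmetry operator is known, a few parallel queries tell a symmetric $d$-dimensional unitary from a Haar-random one. We determine the cost when the symmetry holds in an unknown, Haar-random basis. At fixed nonzero average errors and with forward queries only, time-reversal symmetry (a real unitary) and a conserved parity with balanced sectors each take $\Theta(d^2)$ parallel queries, as many as tomography, but $\Theta(d)$ adaptive queries. Indefinite causal order gains at most a constant factor over adaptivity. Diagonal symmetry, which now amounts to Poisson level statistics, takes $\Theta(d)$ queries in all three classes. For time reversal, the $\Omega(d)$ bound persists for any number of independent gates that share the symmetry. It fails once the gates can be both selected coherently and inverted: $O(d^{2/3+\xi})$ queries to a constant number of gates then suffice for every $\xi>0$, by reading the Tracy--Widom fluctuation of a spectral edge.
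\end{abstract}
\maketitle

\textbf{Introduction.---}
Verifying a proposed symmetry and noticing an unsuspected one are different tasks. Chen, Zhu, He, Liu and Wang~\cite{chen} cast the first as a hypothesis test between the Haar measure of a subgroup and that of $\oU(d)$. Their examples were time-reversal symmetry (T-symmetry) and diagonal symmetry (Z-symmetry). Hayashi \emph{et al.}~\cite{hayashi} then found the optimal error for every subgroup and showed that parallel protocols attain it. The memory, entanglement and coherence needed by such tests have also been studied~\cite{acq,cchl,liu,cao}. In all of these works the tester knows the basis in which the dynamics should be real or diagonal. Recent algorithms that learn symmetries search within a known group action~\cite{holt,epperly}.

Without such knowledge, the usual diagnostic is level statistics~\cite{dyson}. Individual levels are resolved after about $d$ steps, the Heisenberg time. Could a quantum computer find the symmetry sooner, and are parallel protocols still optimal? Suitable ensembles with random eigenvectors are known to fool efficient observers~\cite{cdxbh,gu}, but this does not locate the threshold. Eigenvalue rigidity gives a lower bound of order $d/\log d$ for circuits that query one T-symmetric gate, as we recall below. That argument gives only $\sqrt d$ for Z-symmetry. It does not apply to several gates, and it does not separate parallel from adaptive protocols.

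In this paper we find the query complexity up to constant factors, for parallel, adaptive and indefinite-causal-order (ICO) strategies. We treat both symmetries of Ref.~\cite{chen} and a conserved parity. Advantages of adaptivity outside group-structured ensembles were known from small examples~\cite{bmq}. Here, hiding the basis turns a task with no advantage at all into one with a quadratic advantage. We also show that the Heisenberg time limits every forward-query test of T-symmetry, however many gates it can probe, and that inverse queries to several gates break this limit.

\textbf{Hypothesis testing in an unknown basis.---}
For a closed subgroup $G\subset\oU(d)$, let $\mu_G$ be the law of $WgW^\dagger$, where $g\in G$ and $W\in\oU(d)$ are independent and Haar distributed. We write $\mu_\sT$, $\mu_\sZ$ and $\mu_\sP$ when $G$ is, respectively,
\begin{equation}
\oO(d),\qquad \oU(1)^d,\qquad \oU(\lfloor d/2\rfloor)\times\oU(\lceil d/2\rceil).
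\end{equation}
The last case is a conserved parity (P-symmetry). The alternative is always the Haar measure $\mu_\oU$. The unitary is drawn once and used in every query.

An $m$-query strategy of any causal type is described by operators $T_0,T_1\succeq0$ with $\braa{U^{\otimes m}}T_0+T_1\kett{U^{\otimes m}}=1$ for all unitaries $U$~\cite{bmq}. Outcome $0$ means ``symmetric''. With the performance operator $\Omega_S=\EE_{U\sim\mu_S}\kett{U^{\otimes m}}\braa{U^{\otimes m}}$, the average type-I and type-II errors are
\begin{equation}
\alpha=\tr[T_1\Omega_S],\qquad \beta=\tr[T_0\Omega_\oU].
\end{equation}
Fix $0<\delta<1/2$. The \emph{query complexity} of a class of strategies is the least $m$ for which it achieves $\alpha,\beta\le\delta$. Ancillas and known gates are free. Asymptotic statements refer to $d\to\infty$, with constants that may depend on $\delta$.

We use two extensions. In the \emph{$k$-gate problem}, the symmetric hypothesis is $U_i=Wg_iW^\dagger$ with one $W$ and independent $g_1,\dots,g_k$. The alternative is $k$ independent Haar unitaries. A query applies
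\begin{equation}
\UU=\sum_{i=1}^k\ket i\!\bra i\otimes U_i .
\end{equation}

Next, let $\mathrm C(n,\kappa)$ be the law of $n$ points on the unit circle with density proportional to $\prod_{i<j}|z_i-z_j|^{2\kappa}$. The values $\kappa=0,\frac12,1,2$ give Poisson statistics and Dyson's orthogonal (COE), unitary and symplectic (CSE) ensembles. A \emph{sector ensemble} has a Haar-random eigenbasis, and its spectrum is a union of independent samples of $\mathrm C(n_j,\kappa_j)$, the $j$th repeated $r_j$ times. Thus $d=\sum_jr_jn_j$. Examples are $\mu_\oU$, $\mu_\sZ$, $\mu_\sP$, the COE, and the CSE with its Kramers degeneracy.

\textbf{Main Results.---}
The first theorem concerns one gate and forward queries, as in Ref.~\cite{chen}. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
The query complexities of testing $\mu_\sT$, $\mu_\sP$ and $\mu_\sZ$ against $\mu_\oU$ are those of Table~\ref{tab}. The adaptive and ICO complexities are also $\Theta(d)$ for every sector ensemble with a fixed number of sectors, fixed $r_j$ and $\kappa_j>0$, all $n_j=\Theta(d)$, and $\sum_jr_j^2/\kappa_j\neq1$. This includes the COE and the CSE.
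\end{theorem}

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Hidden symmetry}&\textbf{Parallel}&\textbf{Adaptive}&\textbf{ICO}\\\hline
T&$\Theta(d^2)$&$\Theta(d)$&$\Theta(d)$\\\hline
P&$\Theta(d^2)$&$\Theta(d)$&$\Theta(d)$\\\hline
Z&$\Theta(d)$&$\Theta(d)$&$\Theta(d)$\\\hline
\end{tabular}
\caption{Forward queries to one gate needed for fixed errors. In a known basis every entry is $O(1)$.}
\label{tab}
\end{table}

Tomography of a unitary to constant accuracy takes $\Theta(d^2)$ queries~\cite{hkot}. For a parallel protocol, deciding whether a hidden T- or P-symmetry exists is therefore as expensive as learning the whole gate.

\begin{theorem}\label{thm:gates}
Consider the $k$-gate problem.

(a) With queries to $\UU$ only, the adaptive and ICO complexities for T-symmetry are $\Theta(d)$, uniformly in $k\ge1$.

(b) Allow queries to $\UU$ and $\UU^\dagger$, and fix $\xi>0$. If $k\ge C\log(1/\delta)$, with $C$ an absolute constant, the adaptive complexity for T- or P-symmetry is $O(d^{2/3+\xi})$. For $k=2$, this many queries keep $\alpha+\beta$ bounded away from $1$.

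(c) For $k=1$, adaptive tests of T- or P-symmetry need $\Omega(d/\log d)$ queries even with the inverse.
\end{theorem}

For T-symmetry, then, neither extra gates nor inverse queries alone lower the exponent, but together they do. Part (c) is the rigidity argument mentioned above.

\textbf{Relative entropies bound the errors.---}
In a known basis, the optimal error is set by the max-relative entropy $D_{\max}(\Omega_S\|\Omega_\oU)$~\cite{chen,hayashi}. In a hidden basis we bound the same quantity with its arguments reversed. The result says that the symmetric ensemble contains the Haar ensemble with weight close to one.

\begin{theorem}\label{thm:dmax}
Let $m<d$.

(a) In the $k$-gate problem, for every $k\ge1$,
\begin{equation}\label{eq:T}
\Omega_\sT\succeq\Big(1-\frac{2m^2}{(d-m)^2}\Big)\Omega_\oU .
\end{equation}

(b) For one gate and $S\in\{\sZ,\mathrm{COE}\}$,
\begin{equation}\label{eq:Z}
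\Omega_S\succeq(1-m/d)\,\Omega_\oU .
\end{equation}

(c) Let $\Omega_\star$ be the performance operator of a unitary whose eigenbasis is Haar random and whose eigenvalues are the $d$th roots of unity. Every sector ensemble with $n=\min_jn_j>m$ satisfies $\Omega_S\succeq(1-m/n)\,\Omega_\star$.
\end{theorem}

These are operator inequalities, so they constrain every causal structure. They remain useful far beyond the birthday scale $m\sim\sqrt d$. Part (a) comes from the decomposition of tensors under $\oO(d)$. Parts (b) and (c) come from a monotonicity in $\kappa$, which we extract from the theory of nonsymmetric Jack polynomials.

Parallel strategies must be controlled for $m$ much larger than $d$. We do this with a quantum $\chi^2$ divergence.

\begin{theorem}\label{thm:par}
Suppose that the $G$-fixed subspace of every irreducible representation of $\oU(d)$ has dimension at most one. This holds for $\oO(d)$ and $\oU(p)\times\oU(d-p)$. Every parallel $m$-query test of $\mu_G$ against $\mu_\oU$ has
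\begin{equation}
\alpha+\beta\ge1-C\,(m/d^2)^{1/4},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The reason is that a Young diagram with $m$ boxes has only $O(\sqrt m)$ corners. Until this number is comparable to $d$, a parallel probe couples too weakly to the representations that carry the symmetry.

\textbf{Explicit Protocols.---}
Write $p_q=\tr U^q$.

\textit{Z-symmetry.} Apply $U$ to half of a maximally entangled state and test whether the state is unchanged. This succeeds with probability $|p_1|^2/d^2$, which is of order $1/d$ under $\mu_\sZ$ and $1/d^2$ under $\mu_\oU$.

\textit{T- and P-symmetry.} Under $\mu_\sT$ the number $p_1^2\bar p_2$ is real. Under $\mu_\sP$ the low-order traces have twice their Haar variance. So it suffices to estimate a few traces to constant additive error, up to the global phase of $U$. In parallel, pure-state tomography~\cite{hayashi98} does this with $O(d^2)$ queries. Adaptively, we prepare the antisymmetric state of $d$ systems, which holds one copy of each eigenvector~\cite{hb}. We then imprint the phase $\det[(U-a)(1-\bar aU)^{-1}]$ with $O(d)$ queries, by the catalytic method of Belovs and Yolcu~\cite{by}.

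\textit{Two gates with inverses.} The matrix
\begin{equation}\label{eq:H}
H=U_1^\dagger U_2+U_2^\dagger U_1+U_2U_1^\dagger+U_1U_2^\dagger
\end{equation}
inherits the hidden symmetry. Unlike one gate, it has a spectral edge, at $2\sqrt3$, where the level spacing is $d^{-2/3}$. Its top eigenvalue exceeds $2\sqrt3$ with limiting probability about $0.17$ under T-symmetry, $0.06$ under P-symmetry and $0.03$ for Haar gates. Few levels lie near the edge, so we can decide this event by filtering and amplifying in stages, as in variable-time amplitude amplification~\cite{ambainis}.

\textbf{Error tolerance.---}
Write the factor in \eqref{eq:T} or \eqref{eq:Z} as $1-\gamma$. If $\gamma<1$, taking the trace against $T_1$ gives
\begin{equation}
\beta\ge1-\frac{\alpha}{1-\gamma}.
\end{equation}
In particular, a test with zero type-I error has $\beta=1$ when $m\le0.4\,d$ for T-symmetry, and when $m<d$ for Z-symmetry. Our protocols have small but nonzero type-I error. We do not claim matching upper bounds at $\alpha=0$.

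\textbf{Concluding remarks.---}
Hiding the basis raises the cost of these symmetry tests from a constant to the Heisenberg time. For T- and P-symmetry it also ends the optimality of parallel protocols, while indefinite causal order still saves at most a constant factor.

Two questions remain open. We have not proved a lower bound to match Theorem~\ref{thm:gates}(b), although the edge scaling suggests that $2/3$ is the right exponent. Also, our forward-query bound for many gates covers T-symmetry only. It would be valuable to know whether it extends to conserved charges.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Appendix for\\``Hypothesis testing of hidden symmetry in quantum dynamics''}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{3}

Section~\ref{sec:pre} states the results that we import. Section~\ref{sec:up} constructs the protocols, and Sec.~\ref{sec:low} proves the lower bounds. Section~\ref{sec:opt} combines them.

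\section{Preliminaries and basic setup}\label{sec:pre}

\subsection{Polynomials and representations}

We have $\braa F\Omega_S\kett F=\EE_{\mu_S}|f(U)|^2$ with $f(U)=\tr[F^\dagger U^{\otimes m}]$. Hence $\Omega_S\succeq c\,\Omega_{S'}$ holds if and only if
\begin{equation}\label{eq:poly}
\EE_{\mu_S}|f|^2\ge c\;\EE_{\mu_{S'}}|f|^2
\end{equation}
for every homogeneous polynomial $f$ of degree $m$ in the entries of $U$. In the $k$-gate problem, $f$ is homogeneous of total degree $m$ in the entries of $U_1,\dots,U_k$.

Let $(\pi_\lambda,V_\lambda)$ be the irreducible representation of $\oU(d)$ with highest weight $\lambda$. Its character is $\chi_\lambda$ and its dimension is $D_\lambda$. We use Schur--Weyl duality, Pieri's rules, the Weyl and hook-content dimension formulas, and Weyl's description of traceless tensors~\cite{gw}. The examples in Theorem~\ref{thm:par} satisfy its hypothesis because they are symmetric subgroups~\cite{gw}.

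\begin{fact}[Nonsymmetric Jack polynomials~\cite{sahi,bf}]\label{f:jack}
Let $\kappa>0$. The polynomials in $n$ variables have a basis $(J_\eta)_{\eta\in\mathbb N^n}$, where $J_\eta$ has real coefficients and is homogeneous of degree $|\eta|$, such that
\begin{equation}\label{eq:sahi}
\sum_\eta J_\eta(x)J_\eta(y)=\prod_i(1-x_iy_i)^{-1}\prod_{i,j}(1-x_iy_j)^{-\kappa}.
\end{equation}
The $J_\eta$ are orthogonal under $\mathrm C(n,\kappa)$. If $\eta^+$ is the Young diagram obtained by sorting $\eta$, then
\begin{equation}\label{eq:norm}
\EE|J_\eta|^2=\prod_{(i,j)\in\eta^+}\Big(1+\frac{\kappa}{j+\kappa(n-i)}\Big).
\end{equation}
\end{fact}
In the usual notation, with Jack parameter $1/\kappa$, we have $J_\eta=(d_\eta/d'_\eta)^{1/2}E_\eta$, and \eqref{eq:norm} is $e_\eta/e'_\eta$.

\subsection{Random matrices}

\begin{fact}[Traces~\cite{ds,jm}]\label{f:trace}
Fix $\kappa>0$. Under $\mathrm C(n,\kappa)$, as $n\to\infty$, any finitely many of the variables $p_q/\sqrt q$ converge jointly to independent centered complex Gaussians of variance $1/\kappa$. For these ensembles and for the Haar measure on $\oO(n)$, we have $\EE|p_q|^2=O(q^2)$ uniformly in $n$ and $q$.
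\end{fact}
For the last claim, the cited moment formulas give $O(q)$ when $q\le n/4$, and $|p_q|\le n$ covers larger $q$.

\begin{fact}[Rigidity~\cite{meckes}]\label{f:rigid}
With probability $1-o(1)$, the eigenvalues of a Haar element of $\oU(d)$ or $\oO(d)$ can be matched to the $d$th roots of unity so that each moves by $O(\log d/d)$.
\end{fact}
The same follows for $\mu_\sP$, by adding the counting functions of its two blocks.

\begin{fact}[Edge of a free sum; \cite{jp}, Theorem 2.5 and Appendix B, building on \cite{bes}]\label{f:edge}
Let $A$ be a sequence of deterministic real diagonal $d\times d$ matrices with $\|A\|\le2$. Suppose that the spectral measure $\nu_A$ is within L\'evy distance $O(\log d/d)$ of the arcsine law on $[-2,2]$. Let $H=A+UAU^\dagger$, with $U$ Haar in $\oO(d)$ (case $b=1$) or in $\oU(d)$ (case $b=2$). Put $E=2\sqrt3$.

(i) For a constant $c>0$, the law of $c\,d^{2/3}(\lambda_{\max}(H)-E)$ converges to the Tracy--Widom law $F_b$.

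(ii) Fix $\epsilon>0$ and let $z=E+i\eta$ with $d^{-2/3}\le\eta\le1$. With probability $1-o(1)$, the Stieltjes transforms at $z$ of the spectral measure of $H$ and of $\nu_A\boxplus\nu_A$ differ by at most $d^\epsilon/(d\eta)$.
\end{fact}
Here $E$ is the upper edge of the free convolution of two arcsine laws. This is the Kesten--McKay law, whose density vanishes like a square root at $E$. The normalization $\tr A=0$ used in Ref.~\cite{jp} is a shift by $O(\log d/d)$ and does not matter. The functions $F_b$ are continuous, with $F_1(0)\approx0.832$ and $F_2(0)\approx0.969$~\cite{born}.

\section{Upper bounds and protocol construction}\label{sec:up}

\subsection{Z-symmetry}\label{sec:Z}

Run the return test of the main text $m=\lceil cd\rceil$ times in parallel, and answer ``symmetric'' if it ever succeeds. Under $\mu_\oU$ we have $\EE|p_1|^2=1$, so $\beta\le m/d^2\to0$. Under $\mu_\sZ$ the central limit theorem makes $|p_1|^2/d$ asymptotically exponential with mean one. Hence $\alpha=\EE(1-|p_1|^2/d^2)^m\to1/(1+c)$. It suffices to take $c=1/\delta$.

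\subsection{T-symmetry and sector ensembles}\label{sec:TP}

\begin{lemma}\label{l:est}
Fix $L,Q\ge1$ and $\eta>0$. There are an adaptive protocol with $O(d)$ queries and a parallel protocol with $O(d^2)$ queries that do the following. If $|p_q|\le Lq^2$ for all $q\ge1$, then with probability at least $1-\eta$ they output $\hat p_1,\dots,\hat p_Q$ such that $\max_{q\le Q}|\hat p_q-\zeta^qp_q|\le\eta$ for some $|\zeta|=1$.
\end{lemma}

\begin{proof}
\emph{Adaptive protocol.} Let $Uu_j=z_ju_j$ for an orthonormal basis $(u_j)$. Up to a phase, the antisymmetric state of $d$ registers equals $d!^{-1/2}\sum_\pi\operatorname{sgn}(\pi)\,u_{\pi(1)}\otimes\dots\otimes u_{\pi(d)}$. Prepare it once. Controlled on an index $j\in\{0,\dots,d\}$, we can apply $U$ to register $\max(j,1)$ with one query and controlled swaps. We do nothing else to these registers, so different $\pi$ never interfere and we may condition on $\pi$. Put $\zeta=\bar z_{\pi(1)}$ and $y_j=\zeta z_{\pi(j)}$. Up to a global phase, a query now applies $I\oplus Y$, where $Y=\operatorname{diag}(y_1,\dots,y_d)$ and $I$ acts on a workspace of any size.

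For $|a|\le1/2$ we estimate the phase
\[
\varphi_a=\prod_{j=1}^d\frac{y_j-a}{1-\bar ay_j}.
\]
Put $b=\sqrt{1-|a|^2}$. Let $s_j$ be the product of the first $j$ factors, with $s_0=1$, and let $v_j=bs_{j-1}/(1-\bar ay_j)$. Then
\[
\begin{pmatrix}-a&b\\b&\bar a\end{pmatrix}\begin{pmatrix}s_{j-1}\\y_jv_j\end{pmatrix}=\begin{pmatrix}s_j\\v_j\end{pmatrix},\qquad |v_j|^2\le3 .
\]
Apply this $2\times2$ unitary in turn to the coordinate pairs $(0,1),\dots,(0,d)$ of $\CC\oplus\CC^d$. The product is a unitary $R_a$, independent of $Y$, with $R_a(1\oplus Yv)=\varphi_a\oplus v$.

Now work on $\CC^N\oplus\CC^d$. For $t=1,\dots,N$, make one query and then apply $R_a$ to $\CC\ket t\oplus\CC^d$. With $\ket+=N^{-1/2}\sum_t\ket t$, this circuit maps $\ket+\oplus v/\sqrt N$ exactly to $\varphi_a\ket+\oplus v/\sqrt N$. So it maps $\ket+$ to $\varphi_a\ket+$ with error at most $2\sqrt{3d/N}$. Interference with one more workspace state, which the circuit leaves alone, estimates $\varphi_a$ to any fixed accuracy and confidence with $O(d)$ queries.

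Take $a=re^{i\theta}$ with $r=1/(8L)$. Expanding logarithms gives
\[
\varphi_a/\varphi_0=e^{ih(\theta)},\qquad h(\theta)=2\im\sum_{q\ge1}\frac{r^q}{q}\,\zeta^qp_q\,e^{-iq\theta}.
\]
The hypothesis implies $|h|\le1$ and $|h'|\le1$, so the phase determines $h$. The coefficient of $e^{-iq\theta}$ in $h$ is $-ir^q\zeta^qp_q/q$. Riemann sums recover the first $Q$ coefficients to the required accuracy from a grid whose size does not depend on $d$.

\emph{Parallel protocol.} Prepare $m=Kd^2$ copies of $\kett U/\sqrt d$ and apply the covariant pure-state measurement~\cite{hayashi98}. Its outcome $\kett{\hat U}/\sqrt d$ has fidelity $F$ with $\EE(1-F)=(d^2-1)/(m+d^2)\le1/K$. Given $F$, its component orthogonal to $\kett U$ has a uniformly random direction.

Generate that direction from a matrix $\Gamma$ with independent complex Gaussian entries of variance $1/d$. Write $\Gamma=xU+\Gamma_\perp$ with $\tr[U^\dagger\Gamma_\perp]=0$. Then $x\to0$ and $\|\Gamma_\perp\|_2^2/d\to1$ in probability, and for some $|\zeta|=1$,
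\[
\hat U=\zeta(aU+b\Gamma),\qquad b=\frac{\sqrt{d(1-F)}}{\|\Gamma_\perp\|_2},\quad a=\sqrt F-bx .
\]
For fixed unitaries $B_i$ and $l\ge1$, Wick's formula gives $\EE|\tr(B_1\Gamma\cdots B_l\Gamma)|^2\le l!$. Indeed, each of the $l!$ pairings contributes $d^{-l}$ times a product of traces of unitaries. Each trace contains some $B_i$, so there are at most $l$ of them. Expanding the power, $\zeta^{-q}\tr\hat U^q-a^qp_q$ is a sum of fewer than $2^q$ terms. Each is $a^{q-l}b^l$, with $l\ge1$, times a variable of second moment at most $q!$. Hence $\hat p_q=\tr\hat U^q$ works when $K$ is a large enough constant.
\end{proof}

By Fact~\ref{f:trace} and a union bound, the hypothesis of Lemma~\ref{l:est} fails with probability $O(L^{-2})$ under $\mu_\oU$, $\mu_\sT$ and the sector ensembles of Theorem~\ref{thm:main}. We can therefore estimate any continuous function of finitely many traces that is invariant under $p_q\mapsto\zeta^qp_q$.

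For T-symmetry, use $|\im(p_1^2\bar p_2)|$. It vanishes under $\mu_\sT$. Under $\mu_\oU$ it converges in law to a variable that is almost surely positive. A small fixed threshold gives $\alpha,\beta\le\delta$.

For a sector ensemble, use $Q^{-1}\sum_{q\le Q}|p_q|^2/q$. By Fact~\ref{f:trace}, it converges in law to the average of $Q$ independent exponential variables of mean $\sum_jr_j^2/\kappa_j$. This mean is $1$ for $\mu_\oU$, and $2$ for $\mu_\sP$, the COE and the CSE. Whenever it differs from $1$, a large fixed $Q$ gives $\alpha,\beta\le\delta$.

\subsection{Inverse queries: proof of Theorem~\ref{thm:gates}(b)}

\emph{The spectrum.} Put $V=U_1^\dagger U_2$ and $A=V+V^\dagger$. The matrix \eqref{eq:H} is $H=A+U_1AU_1^\dagger$. In the hidden basis, $U_1$ and $V$ are independent and Haar distributed in the relevant group. By Fact~\ref{f:rigid}, with probability $1-o(1)$ every quantile of $\nu_A$ is within $O(\log d/d)$ of the corresponding arcsine quantile. Condition on such an $A$, diagonalize it within the group, and apply Fact~\ref{f:edge}. For P-symmetry, do so in each of the two independent blocks. We obtain
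\begin{equation}\label{eq:probs}
\Pr[\lambda_{\max}(H)\ge E]\longrightarrow
\begin{cases}1-F_1(0)&\text{for T-symmetry},\\ 1-F_2(0)^2&\text{for P-symmetry},\\ 1-F_2(0)&\text{for Haar gates}.\end{cases}
\end{equation}

Fix an integer $L\ge\max(2,4/\xi)$. Put $\eta_l=d^{-2l/(3L)}$ for $1\le l<L$, and $\eta_L=d^{-2/3}/\log d$. Let $N_l$ be the number of eigenvalues of $H$ above $E-\eta_l$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:count}
N_l/d=O(d^{-l/L})\quad(1\le l<L),\qquad\lambda_{\max}(H)\notin[E-\eta_L,E].
\end{equation}
The second statement follows from Fact~\ref{f:edge}(i). For the first, realize $\nu_A$ and the arcsine law by two operators at norm distance $O(\log d/d)$, and add free copies. This shows that the quantiles of $\nu_A\boxplus\nu_A$ are within $O(\log d/d)=o(\eta_l)$ of the Kesten--McKay quantiles. So its Stieltjes transform at $E+i\eta_l$ has imaginary part $O(\sqrt{\eta_l})$. By Fact~\ref{f:edge}(ii) with $\epsilon=1/L$, the same holds for $H$. Each eigenvalue in $[E-\eta_l,E+\eta_l]$ contributes at least $1/(2d\eta_l)$ to this imaginary part. By (i), no eigenvalue exceeds $E+\eta_l$ with probability $1-o(1)$. Hence $N_l=O(d\eta_l^{3/2})$, as claimed.

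\emph{The filters.} Let $X$ exchange the gate labels $1$ and $2$. Compressed to the label state $(\ket1+\ket2)/\sqrt2$, the unitaries $\UU^\dagger X\UU$ and $\UU X\UU^\dagger$ become $A/2$ and $U_1AU_1^\dagger/2$. Each can be controlled by controlling $X$ alone. Averaging them block-encodes $H/4$ with four queries. By quantum singular value transformation~\cite{qsvt}, $O(\eta_l^{-1}\log d)$ queries block-encode $f_l(H)$ for a polynomial with
\[
|f_l|\le\tfrac12\ \text{on }[-4,4],\qquad f_l\ge\tfrac14\ \text{on }[E,4],\qquad|f_l|\le d^{-2}\ \text{on }[-4,E-\eta_l].
\]

\emph{The protocol.} Let $r$ be the largest odd integer at most $d^{1/(2L)}/\log d$. The circuit $\mathcal A_0$ prepares a maximally entangled state $\ket\Phi$. The circuit $\mathcal B_l$ runs $\mathcal A_{l-1}$ and then the block encoding of $f_l(H)$ on fresh ancillas. Its \emph{good part} is the component of its output in which all ancillas are zero. For $l<L$, the circuit $\mathcal A_l$ is amplitude amplification of this part, with $r$ calls to $\mathcal B_l$ or its inverse. If the good part has norm $s\le1/r$, amplification multiplies it by $\sin(r\arcsin s)/s\in[r/2,r]$.

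Assume \eqref{eq:count}. We show by induction that the good part of $\mathcal B_l$ is
\[
c_l\,\big(f_l(H)\cdots f_1(H)\otimes I\big)\ket\Phi,\qquad (r/2)^{l-1}\le c_l\le r^{l-1}.
\]
This is clear for $l=1$. If it holds for some $l<L$, the norm $s$ obeys $rs\le r^l(\sqrt{N_l/d}+d^{-2})=O(1/\log d)\le1$. So it holds for $l+1$.

If $\lambda_{\max}\ge E$, the good part of $\mathcal B_L$ has norm at least $(r/2)^{L-1}4^{-L}d^{-1/2}\ge d^{-1/L}$ for large $d$. Otherwise $\lambda_{\max}<E-\eta_L$, and the norm is at most $r^{L-1}d^{-2}\le d^{-3/2}$. Run $\mathcal B_L$ a total of $\lceil d^{3/L}\rceil$ times and report whether the good outcome ever occurs. This decides whether $\lambda_{\max}\ge E$ with error $o(1)$. One run costs
\[
O\Big(\sum_{l=1}^Lr^{L-l}\eta_l^{-1}\log d\Big)=O(d^{2/3}\log^2d)
\]
queries, so the total is $O(d^{2/3+4/L})$.

By \eqref{eq:probs}, answering ``symmetric'' when $\lambda_{\max}\ge E$ keeps $\alpha+\beta$ bounded away from $1$. Disjoint pairs of gates give independent spectra. By Hoeffding's inequality, $O(\log(1/\delta))$ pairs give $\alpha,\beta\le\delta$. \qed

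\section{Lower bounds}\label{sec:low}

\subsection{Time reversal: proof of Theorem~\ref{thm:dmax}(a)}

For $n\le d$, write $(\CC^d)^{\otimes n}=\bigoplus_{\lambda\vdash n}V_\lambda\otimes S_\lambda$, where $S_\lambda$ is the irreducible representation of the symmetric group $\mathfrak S_n$. Let $\mathcal N$ be the span of the tensors that have $\sum_a\ket{aa}$ in some pair of positions. By Weyl's theorem, $\mathcal N^\perp=\bigoplus_\lambda[\lambda]\otimes S_\lambda$, where $[\lambda]\subset V_\lambda$ is irreducible under $\oO(d)$. The $[\lambda]$ with $|\lambda|\le d$ are pairwise inequivalent. The complement of $[\lambda]$ in $V_\lambda$ contains only representations $[\nu]$ with $|\nu|<|\lambda|$.

\begin{lemma}\label{l:top}
For $\lambda\vdash n<d$ we have $\epsilon_\lambda:=1-\dim[\lambda]/D_\lambda\le n^2/(d-n)^2$.
\end{lemma}
\begin{proof}
Assume $n\ge2$, since otherwise $\epsilon_\lambda=0$. The multiplicity of $S_\lambda$ in $\mathcal N$ is $\epsilon_\lambda D_\lambda$. The module $\mathcal N$ is a quotient of the module induced from the representation $1\otimes(\CC^d)^{\otimes(n-2)}$ of $\mathfrak S_2\times\mathfrak S_{n-2}$. By Pieri's rule, $\epsilon_\lambda D_\lambda\le\sum_\nu D_\nu$, summed over $\nu$ for which $\lambda/\nu$ is a horizontal strip of two boxes. The formula $D_\lambda=\frac{\dim S_\lambda}{n!}\prod_{(i,j)\in\lambda}(d+j-i)$ gives
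\[
\frac{D_\nu}{D_\lambda}\le\frac{\dim S_\nu}{\dim S_\lambda}\,\frac{n^2}{(d-n)^2}.
\]
Finally, $\sum_\nu\dim S_\nu\le\dim S_\lambda$ by the branching rule.
\end{proof}

Let $f$ be homogeneous of total degree $m$ in $U_1,\dots,U_k$. It has an expansion
\[
f=\sum_{\boldsymbol\lambda}\tr\Big[F_{\boldsymbol\lambda}\bigotimes_i\pi_{\lambda^i}(U_i)\Big],\qquad \boldsymbol\lambda=(\lambda^1,\dots,\lambda^k),\quad\sum_i|\lambda^i|=m .
\]
For Haar gates, Schur orthogonality gives $\EE|f|^2=\sum_{\boldsymbol\lambda}\|F_{\boldsymbol\lambda}\|_2^2/D_{\boldsymbol\lambda}$, where $D_{\boldsymbol\lambda}=\prod_iD_{\lambda^i}$.

Now fix $W$ and put $U_i=Wg_iW^\dagger$. On $\bigotimes_iV_{\lambda^i}$, let $\Pi_i$ project the $i$th factor onto $\pi_{\lambda^i}(W)[\lambda^i]$, and let $\Pi=\prod_i\Pi_i$. The representation $\bigotimes_i[\lambda^i]$ of $\oO(d)^k$ occurs once in the term $\boldsymbol\lambda$. It occurs in no other term, because all terms have the same total degree. Keeping only these representations, Schur orthogonality on $\oO(d)^k$ gives
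\begin{equation}\label{eq:top}
\EE_g|f|^2\ge\sum_{\boldsymbol\lambda}\frac{\|\Pi F_{\boldsymbol\lambda}\Pi\|_2^2}{\prod_i\dim[\lambda^i]}
\ge\sum_{\boldsymbol\lambda}\frac{\|F_{\boldsymbol\lambda}\|_2^2-\|(1-\Pi)F_{\boldsymbol\lambda}\|_2^2-\|F_{\boldsymbol\lambda}(1-\Pi)\|_2^2}{D_{\boldsymbol\lambda}} .
\end{equation}
We have $1-\Pi\preceq\sum_i(1-\Pi_i)$. By Schur's lemma, $\EE_W(1-\Pi_i)$ is the scalar $\epsilon_{\lambda^i}$. Lemma~\ref{l:top} then gives $\EE_W(1-\Pi)\preceq m^2/(d-m)^2$. Averaging \eqref{eq:top} over $W$ proves \eqref{eq:T}. \qed

\subsection{Level statistics: proof of Theorem~\ref{thm:dmax}(b) and (c)}

\begin{lemma}\label{l:mono}
Let $M_\kappa$ be the Gram matrix of the monomials of degree $m<n$ under $\mathrm C(n,\kappa)$. If $0\le\kappa\le\kappa'$, then
\[
M_\kappa\succeq(1-m/n)\,M_{\kappa'} .
\]
\end{lemma}
\begin{proof}
Let $K_\kappa$ be the coefficient matrix, in the monomial basis, of the part of \eqref{eq:sahi} that has degree $m$ in $x$. Let the columns of $J$ be the coefficient vectors of the $J_\eta$ with $|\eta|=m$. By Fact~\ref{f:jack}, $K_\kappa=JJ^{\mathsf T}$, and $J^{\mathsf T}M_\kappa J$ is diagonal with entries \eqref{eq:norm}.

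Read the boxes of $\eta^+$ row by row. The $t$th box lies in a row $i\le t$, so its factor in \eqref{eq:norm} lies between $1$ and $1+1/(n-t)$. The product therefore lies between $1$ and $n/(n-m)$. Hence
\[
K_\kappa^{-1}\preceq M_\kappa\preceq\frac n{n-m}K_\kappa^{-1}.
\]
This also holds for $\kappa=0$, where $M_0=K_0=I$. The right side of \eqref{eq:sahi} equals
\[
\Big(\sum_{\eta}x^\eta y^\eta\Big)\exp\Big(\kappa\sum_{q\ge1}\frac{p_q(x)p_q(y)}q\Big),\qquad p_q(x)=\sum_ix_i^q .
\]
This is a sum of terms $c\,\kappa^lh(x)h(y)$, where $c>0$ and the real homogeneous polynomial $h$ do not depend on $\kappa$. So $K_\kappa\preceq K_{\kappa'}$, and
\[
M_\kappa\succeq K_\kappa^{-1}\succeq K_{\kappa'}^{-1}\succeq(1-m/n)M_{\kappa'}.\qedhere
\]
\end{proof}

For fixed $W$, the function $f(W\operatorname{diag}(z)W^\dagger)$ is homogeneous of degree $m$ in $z$. Apply Lemma~\ref{l:mono} with $n=d$, $\kappa\in\{0,\frac12\}$ and $\kappa'=1$, and average over $W$. By \eqref{eq:poly}, this proves (b).

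For (c), split this polynomial according to its degrees $m_j$ in the variables of the different sectors. The pieces are orthogonal, since each sector is rotation invariant on its own. On each piece the Gram matrix is a tensor product over sectors. By Lemma~\ref{l:mono}, it dominates the Gram matrix with all $\kappa_j$ raised to a common value $\kappa'$, multiplied by $\prod_j(1-m_j/n_j)\ge1-m/n$. Let $\kappa'\to\infty$. Each sector concentrates on the maximizers of $\prod|z_a-z_b|$, which are the regular $n_j$-gons. Thus $\Omega_S\succeq(1-m/n)\Omega_\infty$, where $\Omega_\infty$ belongs to a conjugation-invariant ensemble with $\tr U^q=0$ for $0<|q|\le m$.

It remains to check that $\Omega_\infty=\Omega_\star$. We have $|f(U)|^2=\tr[(F^\dagger\otimes F)(U^{\otimes m}\otimes U^{\dagger\otimes m})]$. Averaging over conjugations replaces $F^\dagger\otimes F$ by a linear combination of permutations of the $2m$ factors. The result is a polynomial in the traces $\tr U^q$ with $|q|\le m$. These traces agree in the two ensembles. \qed

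\subsection{Parallel strategies: proof of Theorem~\ref{thm:par}}

\emph{Step 1: reduction to characters.} Both hypotheses are invariant under conjugation. We may thus conjugate all queries by a common Haar unitary and assume that the input marginal commutes with every $W^{\otimes m}$. We may also give the tester a purification of it. Up to a fixed isometry, the output is then
\[
\ket{\psi_U}=\bigoplus_{\lambda\vdash m}\sqrt{w_\lambda/D_\lambda}\,\kett{\pi_\lambda(U)}
\]
for a probability vector $w$. Let $\rho$ and $\sigma$ be the averages of this state under $\mu_G$ and $\mu_\oU$. Then $\alpha+\beta\ge1-\frac12\|\rho-\sigma\|_1$ and $\sigma=\bigoplus_\lambda w_\lambda I/D_\lambda^2$. H\"older's inequality gives the usual $\chi^2$ bound~\cite{temme},
\[
1+\|\rho-\sigma\|_1^2\le\tr[\rho\sigma^{-1/2}\rho\sigma^{-1/2}]=\EE\Big|\sum_\lambda\sqrt{w_\lambda}\,\chi_\lambda(U^\dagger U')\Big|^2,
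\]
where $U$ and $U'$ are independent samples of $\mu_G$. Expand $|\sum_\lambda\sqrt{w_\lambda}\chi_\lambda|^2=\sum_\Lambda c_\Lambda\chi_\Lambda$, with
\begin{equation}\label{eq:c}
c_\Lambda=\sum_{\lambda,\lambda'}\sqrt{w_\lambda w_{\lambda'}}\,\dim\operatorname{Hom}_{\oU(d)}(V_\lambda,V_{\lambda'}\otimes V_\Lambda)\ge0 .
\end{equation}
Only highest weights with $\sum_i\Lambda_i=0$ and $\sum_i|\Lambda_i|\le2m$ occur. By Schur's lemma, $\EE\,\pi_\Lambda(U)$ is the scalar $\dim V_\Lambda^G/D_\Lambda$. By hypothesis, $0\le\EE\,\chi_\Lambda(U^\dagger U')\le1/D_\Lambda$. Therefore
\begin{equation}\label{eq:chi}
1+\|\rho-\sigma\|_1^2\le\sum_\Lambda c_\Lambda/D_\Lambda .
\end{equation}

We now fix notation. Put $n=\lfloor d/2\rfloor$, $M=\lfloor n/2\rfloor$ and $A=\lceil4\sqrt m\rceil$. Given $\Lambda$, let $t=\Lambda_{n+1}$ and define two partitions with at most $n$ rows,
\[
\nu^+_i=\Lambda_i-t,\qquad\nu^-_i=t-\Lambda_{d+1-i}\qquad(1\le i\le n).
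\]
Since $t$ is a median, $|\nu^+|+|\nu^-|\le2m$. Since $\sum_i\Lambda_i=0$, the pair $(\nu^+,\nu^-)$ determines $\Lambda$. For a partition $\nu$ with $R$ diagonal boxes, let $a_i=\nu_i-i$ and $b_i=\nu'_i-i$, for $i\le R$, be its Frobenius coordinates. Let $X(\nu)$ be the list $(a_1+1,b_1,\dots,a_R+1,b_R)$, and let $X(\Lambda)$ be the concatenation of $X(\nu^+)$ and $X(\nu^-)$.

\emph{Step 2: the numerator.} We claim that
\begin{equation}\label{eq:num}
c_\Lambda\le\prod_{x\in X(\Lambda)}\binom{x+A}x .
\end{equation}
The diagram $\nu$ is built by adding horizontal and vertical strips alternately, with the sizes listed in $X(\nu)$. Hence $V_\nu\subset\bigotimes_i(\operatorname{Sym}^{a_i+1}\CC^d\otimes\wedge^{b_i}\CC^d)$. Also $V_\Lambda\subset V_{\nu^+}\otimes V_{\nu^-}^*\otimes\det^t$.

Tensor $V_{\lambda'}$ with these symmetric and exterior powers, or their duals, one at a time, leaving $\det^t$ for last. Every intermediate highest weight has $\ell^1$ norm at most $3m$. Since $s$ distinct integers have $\ell^1$ norm at least $(s^2-1)/4$, such a weight has at most $A$ blocks of equal entries. By Pieri's rules, tensoring with a power of degree $x$ is multiplicity free, and a constituent is determined by how the $x$ boxes are shared among the blocks. This leaves at most $\binom{x+A}x$ constituents.

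So the right side of \eqref{eq:num} bounds the number of constituents of $V_{\lambda'}\otimes V_\Lambda$, counted with multiplicity. The same holds for $V_\lambda\otimes V_\Lambda^*$. It thus bounds all row and column sums of the nonnegative matrix in \eqref{eq:c}, and hence its operator norm. This proves \eqref{eq:num}.

\emph{Step 3: the denominator.} Let $s_\nu(N)$ be the dimension of the representation of $\oU(N)$ with highest weight $\nu$. We first show that
\begin{equation}\label{eq:split}
D_\Lambda\ge s_{\nu^+}(n+M)\,s_{\nu^-}(n+M).
\end{equation}
If $d$ is odd, deleting the middle entry of $\Lambda$ gives a constituent of the restriction to $\oU(d-1)$. So assume $d=2n$. Weyl's formula reads
\[
D_\Lambda=s_{\nu^+}(n)\,s_{\nu^-}(n)\prod_{i,j\le n}\Big(1+\frac{\nu^+_i+\nu^-_j}{2n+1-i-j}\Big).
\]
Apply $1+x+y\ge\sqrt{(1+2x)(1+2y)}$ to each factor. For $\nu=\nu^\pm$, the terms that involve $\nu_i$ become
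\[
\prod_{l=1}^n\Big(1+\frac{2\nu_i}{n-i+l}\Big)^{1/2}\ge\prod_{u=1}^M\Big(1+\frac{2\nu_i}{n-i+2u}\Big)\ge\prod_{u=1}^M\Big(1+\frac{\nu_i}{n-i+u}\Big).
\]
The product of the right side over $i$ is $s_\nu(n+M)/s_\nu(n)$. This proves \eqref{eq:split}.

Next, for $\nu=\nu^\pm$ we show that
\begin{equation}\label{eq:den}
s_\nu(n+M)\ge\prod_{x\in X(\nu)}\binom{x+M}x\Big(1+\frac xA\Big)^{-7A}.
\end{equation}
Assume that $\nu$ is nonempty. The hook-content formula gives $s_\nu(n+M)=\prod_{(i,j)\in\nu}(n+M+j-i)/h_\nu$, where $h_\nu$ is the product of the hook lengths. Since $b_i\le n-1$, the numerator is at least $\prod_xx!\binom{x+M}x$.

To bound $h_\nu$, cut out the $R\times R$ square at the corner of $\nu$. The boxes of row $i$ to its right have hook product at most $a_i!/(R-i)!$. The boxes of column $i$ below it have hook product at most $b_i!/(R-i)!$. A box $(i,j)$ in the square has hook length $a_i+b_j+1\le R(1+a_i/R)(1+b_j/R)$. Thus
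\[
h_\nu\le R^R\prod_{i=0}^{R-1}\Big(\frac{R^i}{i!}\Big)^2\prod_xx!\Big(1+\frac xR\Big)^R\le e^{3R^2}\prod_xx!\Big(1+\frac xR\Big)^R .
\]
Because $a_i,b_i\ge R-i$, we have $R^2\le\sum_x\min(x,R)\le\sum_x2R\ln(1+x/R)$. So $h_\nu\le\prod_xx!\,(1+x/R)^{7R}$. Finally, $(1+x/R)^R$ increases with $R$, and $R\le\sqrt{2m}\le A$. This proves \eqref{eq:den}.

\emph{Step 4: summation.} Equations \eqref{eq:num}--\eqref{eq:den} give
\[
\frac{c_\Lambda}{D_\Lambda}\le\prod_{x\in X(\Lambda)}g(x),\qquad g(x)=\Big(1+\frac xA\Big)^{7A}\binom{x+A}x\Big/\binom{x+M}x ,\qquad g(0)=1.
\]
A partition is determined by the two sets of positive integers $\{a_i+1\}$ and $\{b_i\}\setminus\{0\}$, and the $a_i$ are distinct, as are the $b_i$. Hence
\begin{equation}\label{eq:sum}
\sum_\Lambda c_\Lambda/D_\Lambda\le\prod_{x\ge1}(1+g(x))^4\le\exp\Big(4\sum_{x\ge1}g(x)\Big).
\end{equation}
For $x\ge1$, put $y=A/(A+x-1)\le1$. Using $e^{7y}\le1+e^7y$ and $(A+x)y\le2A$, we get
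\[
\frac{g(x)}{g(x-1)}\le e^{7y}\,\frac{A+x}{M+x}\le\frac{B+x}{M+x},\qquad B=(1+2e^7)A .
\]
Summing $(M+x)g(x)\le(B+x)g(x-1)$ over $1\le x\le N$ yields $(M-B-1)\sum_{x=1}^Ng(x)\le B+1$ for every $N$. So $\sum_{x\ge1}g(x)=O(\sqrt m/d)$ whenever $\sqrt m/d$ is below a small absolute constant. In that range, \eqref{eq:chi} and \eqref{eq:sum} give $\|\rho-\sigma\|_1^2=O(\sqrt m/d)$. Outside it the theorem is trivial for large $C$. \qed

\section{Optimality of the protocols}\label{sec:opt}

Suppose that $\Omega_S$ and $\Omega_\oU$ both dominate $(1-\gamma)\Omega'$, where $\Omega'$ is the performance operator of some distribution. Every strategy then has
\[
\alpha+\beta\ge(1-\gamma)\tr[(T_0+T_1)\Omega']=1-\gamma ,
\]
so $\alpha,\beta\le\delta$ forces $\gamma\ge1-2\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:gates}(a)]
For T- and Z-symmetry, take $\Omega'=\Omega_\oU$ and use Theorem~\ref{thm:dmax}(a) and (b). For the sector ensembles, including $\mu_\sP$, take $\Omega'=\Omega_\star$ and apply Theorem~\ref{thm:dmax}(c) to both hypotheses. In each case $m=\Omega(d)$ for all causal structures. For T-symmetry the bound does not depend on $k$. Theorem~\ref{thm:par} gives $m=\Omega(d^2)$ for parallel tests of T- and P-symmetry. The matching protocols are those of Secs.~\ref{sec:Z} and~\ref{sec:TP}. With $k$ gates, we apply them to $U_1$.
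\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}(c)]
Give $U\sim\mu_S$ and $U'\sim\mu_\oU$ the same Haar-random eigenbasis, and match their eigenvalues through the roots of unity. By Fact~\ref{f:rigid}, $\|U-U'\|=\|U^\dagger-U'^\dagger\|=O(\log d/d)$ with probability $1-o(1)$. Replacing the queries one at a time gives $\alpha+\beta\ge1-O(m\log d/d)-o(1)$.
\end{proof}

\end{document}
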